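\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\begin{document}
\title[Fixed-Point Drift Estimation for Every Hurst Parameter and Horizon]{Fixed-Point Estimation of the Drift in Fractional Stochastic Differential Equations for Every Hurst Parameter and Every Time Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the drift parameter of a scalar equation with multiplicative fractional noise from $N$ independent paths. Amorino, Coutin and Marie analysed a fixed-point version of the Skorokhod least squares estimator for $H>1/3$, under sign conditions on the coefficients and a smallness condition on the time horizon. We show that for $H\geqslant 1/2$ the horizon condition is unnecessary. After weighting by $\sigma^{-2}$, so are the sign conditions, because the fixed-point equation is then monotone along every continuous path. On every sample, its solution is at least as close to the true parameter as the non-computable estimator that it replaces. A second fixed-point equation has the same properties for all $H\in(0,1)$. We obtain risk bounds of all orders, a Berry--Esseen bound and confidence intervals of exact asymptotic level. For $H<1/2$ and any horizon, these statistical guarantees also hold for the least squares equations outside a discrete set of parameter values. An example shows that exceptional values occur under the original sign conditions: the original equation can then have no solution with probability tending to $1/2$.
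\end{abstract}
\maketitle

\section{Introduction}

Let $B$ be a fractional Brownian motion (fBm) of Hurst parameter $H\in(0,1)$, and let $X$ solve
\begin{equation}\label{sde}
X_t=x_0+\theta_0\int_0^tb(X_s)ds+\int_0^t\sigma(X_s)dB_s,\quad t\in[0,T],
\end{equation}
in the pathwise sense. The functions $b,\sigma$ and the numbers $H,T,x_0$ are known. We wish to estimate $\theta_0\in\R$ from independent copies $X^1,\dots,X^N$ of $X$, with $T$ fixed and $N$ large.

The least squares estimator of Hu and Nualart \cite{HN} and Hu, Nualart and Zhou \cite{HNZ} contains a Skorokhod integral, which cannot be evaluated without knowing $\theta_0$. We therefore call it the \emph{oracle}. For additive noise, Marie \cite{M} made it computable by treating its dependence on $\theta_0$ as a fixed-point equation. Amorino, Nourdin and Shevchenko \cite{ANS} carried this idea over to interacting particles with additive noise and $H>1/2$, and proved asymptotic normality for short horizons.

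The closest work is that of Amorino, Coutin and Marie \cite{ACM}, who treat (\ref{sde}) for $H>1/3$. With
\begin{equation}\label{phipsi}
\varphi=\sigma(b\sigma)',\qquad\psi=\sigma(b/\sigma)',\qquad\alpha_H=H(2H-1),
\end{equation}
they assume that $b',\varphi,\psi\leqslant0$, that $\theta_0>0$, and that $b$ is bounded if $H\leqslant1/2$. They also impose a condition on $T$ (their condition (12)) which implies
\begin{equation}\label{horizon}
\frac{|\alpha_H|\,\|\varphi\|_\infty\|\psi\|_\infty}{2H(2H+1)}\,T^{2H+1}<\frac12\,\E\int_0^Tb(X_t)^2dt.
\end{equation}
The fixed-point map is then a contraction with high probability. They deduce a quadratic risk of order $1/N$ and a conservative asymptotic confidence interval, which for $H\leqslant1/2$ requires an upper bound on $\theta_0$.

Other estimators are available. Likelihood methods \cite{KL,TV} rest on the fractional Girsanov transform. More recently, Amorino, Puel and Shevchenko \cite{APS} studied contrast estimators for discretely observed particle systems with additive noise and $H>1/4$, under identifiability and non-degeneracy assumptions. Our subject is the fixed-point method, and we make no claim of efficiency.

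We replace the contraction argument by a monotonicity argument. We assume only that $b$ and $\sigma$ are $C^1$ with bounded derivatives, that $b\not\equiv0$, and that $\sigma$ is bounded above and below. The horizon $T$ is arbitrary in all the following results.
\begin{enumerate}
\item Let $H\geqslant1/2$. The equation of \cite{ACM} has exactly one real solution, under their sign conditions or, if $\sigma$ is constant, with no sign condition. The same equation weighted by $\sigma^{-2}$ needs no sign condition for any $\sigma$. The error of the solution never exceeds that of the oracle (Theorem \ref{thm_pathwise}). The contraction argument gives this comparison only up to a factor larger than one.
\item For every $H\in(0,1)$, a second equation, which we call the endpoint equation, has the same properties with no sign condition.
\item In these cases, for every $\theta_0\in\R$, we prove $L^p$ bounds of order $N^{-1/2}$, identify the asymptotic variance, and obtain a Berry--Esseen bound and confidence intervals of exact asymptotic level (Theorem \ref{thm_main}).
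\item For $H\in(0,1/2)$, a suitable solution of the weighted least squares equation satisfies the conclusions in (3) for all $\theta_0$ outside a discrete set. For the equation of \cite{ACM}, under their sign conditions and if $(b(x_0),b'(x_0))\neq(0,0)$, at most finitely many $\theta_0>0$ are excluded (Theorems \ref{thm_local} and \ref{thm_generic}).
\item The equation of \cite{ACM} can really fail when $H<1/2$, even under their sign conditions, and when $H>1/2$ without them (Proposition \ref{counter}). Some change of equation is thus needed to cover all models.
\end{enumerate}

The fixed-point idea and the observable form of the correction term come from \cite{M,ACM}. Building estimating equations by integration by parts is in the spirit of Stein's method of moments \cite{EFGPS}. The treatment of monotone estimating equations and the selection of a root by a preliminary estimator are classical \cite[Chapter 5]{V}. For the ergodic fractional Ornstein--Uhlenbeck process, it was already found in \cite{HN} that a computable estimator can have a smaller variance than the oracle. The new ingredients are the positivity identities of Proposition \ref{positivity} and the analysis of the exceptional set when $H<1/2$.

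Section \ref{sec_prelim} introduces the estimating functions, and Section \ref{sec_est} states the statistical results. Section \ref{sec_impl} deals with computation and discrete data, and Section \ref{sec_concl} with open questions. The proofs are in Section \ref{sec_proofs}.

\section{Probabilistic preliminaries}\label{sec_prelim}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
The functions $b,\sigma$ belong to $C^1(\R)$ and have bounded derivatives, $b\not\equiv0$, and $0<\inf\sigma\leqslant\sup\sigma<\infty$.
\end{assumption}

We write $\|\cdot\|$ for the supremum norm on $[0,T]$, and $c$ for positive constants that may depend on the model, including $\theta_0$, but not on $N$. Put
\[
k(t)=Ht^{2H-1},\qquad R(s,t)=\E(B_sB_t),\qquad\Sigma(x)=\int_{x_0}^x\frac{dz}{\sigma(z)},\qquad\beta=\frac b\sigma\circ\Sigma^{-1}.
\]
Both $\beta$ and $\beta'=\psi\circ\Sigma^{-1}$ have at most linear growth. Hence, for every continuous path $B$ starting from $0$, the equation
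\begin{equation}\label{lamperti}
Y_t=\theta_0\int_0^t\beta(Y_s)ds+B_t
\end{equation}
has a unique solution. It is continuous in $(\theta_0,B)$ and satisfies $\|Y\|\leqslant c(1+\|B\|)$. The solution of (\ref{sde}) is $X=\Sigma^{-1}(Y)$, as in Doss \cite{D} and Sussmann \cite{S}. It is the limit of the classical solutions driven by smooth approximations of $B$, so it is the Young or rough solution in the setting of \cite{ACM}. We write $\E_\theta$ for the expectation when the true parameter is $\theta$, and $\E=\E_{\theta_0}$.

Define $\Psi_{s,t}=\int_s^t\psi(X_u)du$, $Z=\int_0^T(b/\sigma)(X_t)dt$ and
\begin{equation}\label{K}
K_t(\theta)=k(t)+\alpha_H\int_0^t\big(e^{\theta\Psi_{s,t}}-1\big)(t-s)^{2H-2}ds.
\end{equation}
We consider three estimating functions of the form
\[
G(\theta)=A-\theta D-C(\theta),
\]
called least squares (LS), weighted least squares (WLS) and endpoint (EP):
\[
\renewcommand{\arraystretch}{2.3}
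\begin{array}{llll}
\text{(LS)}&\displaystyle A=\int_{x_0}^{X_T}b,&\displaystyle D=\int_0^Tb^2(X_t)dt,&\displaystyle C(\theta)=\int_0^T\varphi(X_t)K_t(\theta)dt;\\
\text{(WLS)}&\displaystyle A=\int_{x_0}^{X_T}\frac b{\sigma^2},&\displaystyle D=\int_0^T\frac{b^2}{\sigma^2}(X_t)dt,&\displaystyle C(\theta)=\int_0^T\psi(X_t)K_t(\theta)dt;\\
\text{(EP)}&A=Z\Sigma(X_T),&D=Z^2,&\displaystyle C(\theta)=\int_0^T\kappa(s)\int_0^{\Psi_{s,T}}e^{\theta z}dzds,
\end{array}
\]
where $\kappa(s)=k(s)+k(T-s)$. Case (LS) is that of \cite{ACM}. When $\sigma$ is constant, (LS) and (WLS) differ only by the factor $\sigma^2$. Case (EP) comes from testing the identity $\Sigma(X_T)-\theta_0Z=B_T$ against $Z$.

These formulas make sense for every continuous path starting from $x_0$. The function $G$ is entire in $\theta$, and its derivatives are continuous functionals of the path. Since $|\Psi_{s,t}|\leqslant c(1+\|X\|)(t-s)$, for all $r>0$ and $m\geqslant0$,
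\begin{equation}\label{envelope}
D+\sup_{\theta\in\mathbb C,\ |\theta|\leqslant r}|G^{(m)}(\theta)|\leqslant e^{c(1+\|X\|)}.
\end{equation}
The right-hand side has moments of all orders, by Fernique's theorem.

\begin{proposition}\label{centering}
In each of the three cases, and for every $H\in(0,1)$,
\[
\E G(\theta_0)=0,\qquad\E(G(\theta_0)^2)>0,\qquad\E D>0.
\]
\end{proposition}

In the setting of \cite{ACM}, the variable $G(\theta_0)$ of case (LS) is the Skorokhod integral of $(b\sigma)(X)$; for $H\leqslant1/2$ this rests on the conversion formula of Song and Tindel \cite{ST}. We only need its mean, and a direct argument gives the mean for all $H$.

We say that condition (M) holds in each of the following situations:
\begin{itemize}
\item[(M1)] case (WLS), with $H\in[1/2,1)$;
\item[(M2)] case (LS), with $H\in[1/2,1)$, if $\sigma$ is constant or if $\varphi(x)\psi(x')\geqslant0$ for all $x,x'\in\R$;
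\item[(M3)] case (EP), with $H\in(0,1)$.
\end{itemize}
The sign conditions of \cite{ACM} imply the second alternative in (M2). The next result uses the function
\[
Q_\theta(x)=\int_0^xze^{\theta z}dz,
\]
which is positive for $x\neq0$, whatever the signs of $x$ and $\theta$.

\begin{proposition}\label{positivity}
In case (WLS),
\begin{equation}\label{pos_w}
C'(\theta)=\alpha_H\int_0^T\left[\frac{Q_\theta(\Psi_{s,T})}{(T-s)^{2-2H}}+(2-2H)\int_s^T\frac{Q_\theta(\Psi_{s,t})}{(t-s)^{3-2H}}dt\right]ds,
\end{equation}
and in case (EP),
\begin{equation}\label{pos_e}
C'(\theta)=\int_0^T\kappa(s)Q_\theta(\Psi_{s,T})ds.
\end{equation}
Under (M), $C'(\theta)\geqslant0$ for every $\theta\in\R$ and every continuous path. Moreover, $\E C'(\theta_0)>0$ provided that $\psi\not\equiv0$, that $H>1/2$ in (M1) and (M2), and that $\varphi\not\equiv0$ in (M2).
\end{proposition}

\section{The fixed-point estimators of the drift parameter}\label{sec_est}

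For a functional $U$ of the path, let $U^i$ be its value at $X^i$ and let $U_N=N^{-1}\sum_{i=1}^NU^i$. When $D_N>0$, define the fixed-point map and the oracle by
\[
\Theta_N(\theta)=\frac{A_N-C_N(\theta)}{D_N}=\theta+\frac{G_N(\theta)}{D_N},\qquad\widehat\theta_N=\Theta_N(\theta_0).
\]
The fixed points of $\Theta_N$ are the zeros of $G_N$. In case (LS), $\Theta_N$ is the map of \cite{ACM} after translating the variable by $A_N/D_N$, and $\widehat\theta_N$ is their non-computable estimator. By Proposition \ref{centering}, $\sqrt N(\widehat\theta_N-\theta_0)$ is asymptotically normal with variance $\widehat V=\E(G(\theta_0)^2)/(\E D)^2$. We also set
\[
J(\theta)=-\E_\theta G'(\theta)=\E_\theta(D+C'(\theta)),\qquad V=\frac{\E(G(\theta_0)^2)}{J(\theta_0)^2}\quad\text{if }J(\theta_0)\neq0.
\]

\subsection{The monotone cases}

The first result is deterministic. In particular, it does not use the independence of the paths.

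\begin{theorem}\label{thm_pathwise}
Assume (M). For every $T>0$, every $N\geqslant1$ and all continuous paths such that $D_N>0$, the map $\Theta_N$ has exactly one fixed point $\theta_N^*$ in $\R$. For every $\theta\in\R$, this point lies between $\theta$ and $\Theta_N(\theta)$. In particular,
\begin{equation}\label{domination}
|\theta_N^*-\theta_0|\leqslant|\widehat\theta_N-\theta_0|.
\end{equation}
\end{theorem}

We define $\overline\theta_N=\theta_N^*$ if $D_N\geqslant1/N$, and $\overline\theta_N=0$ otherwise. This threshold involves no unknown quantity. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm_main}
Assume (M), and let $T>0$ and $\theta_0\in\R$ be arbitrary. Then $J(\theta_0)\geqslant\E D>0$, and the estimator $\theta_N=\overline\theta_N$ has the following properties.
\begin{enumerate}
\item For every $p\geqslant1$, there is a constant $c_p$ such that
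\[
\E|\theta_N-\theta_0|^p\leqslant c_pN^{-p/2}\quad\text{for all }N\geqslant1.
\]
Moreover, $N\,\E|\theta_N-\theta_0|^2\to V$.
\item For all $N\geqslant1$,
\[
\sup_{x\in\R}\left|\Pb\left(\sqrt{N/V}\,(\theta_N-\theta_0)\leqslant x\right)-\Phi(x)\right|\leqslant\frac c{\sqrt N}.
\]
\item Let $\mathcal V_N=N^{-1}\sum_iG^i(\theta_N)^2/G_N'(\theta_N)^2$, with $\mathcal V_N=0$ if the denominator vanishes. For every $\alpha\in(0,1)$,
\[
\lim_{N\to\infty}\Pb\left(|\theta_N-\theta_0|\leqslant\Phi^{-1}(1-\alpha/2)\sqrt{\mathcal V_N/N}\right)=1-\alpha.
\]
\end{enumerate}
Finally, $V\leqslant\widehat V$, and the inequality is strict under the last conditions of Proposition \ref{positivity}.
\end{theorem}

Under the hypotheses of \cite{ACM} with $H\geqslant1/2$, uniqueness shows that their fixed point is $\theta_N^*$. The theorem thus gives its limit law as well.

\begin{example}
Cases (WLS) and (EP) cover drifts such as $b(x)=x$, $b(x)=\sin x$ and $b(x)=2\tanh x-x$, with any $\sigma$ allowed by Assumption \ref{ass}. None of these satisfies the sign conditions of \cite{ACM}. For $b(x)=-x$, $\sigma=1$, $x_0=\theta_0=0$ and $H>1/2$, case (LS) gives $\E D=T^{2H+1}/(2H+1)$ and $C'(0)=(H-\frac12)\E D$. Hence $V=\widehat V/(H+\frac12)^2$.
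\end{example}

\subsection{The least squares equations for $H\in(0,1/2)$}

When $H<1/2$, we have $\alpha_H<0$, so (\ref{pos_w}) is nonpositive and the least squares equations may have several solutions. We choose one with the help of the endpoint estimator, that is, $\overline\theta_N$ in case (EP), which we now denote by $\widetilde\theta_N$.

In case (LS) or (WLS), let $\check\theta_N$ be the zero of $G_N$ in $[\widetilde\theta_N-1,\widetilde\theta_N+1]$ which is closest to $\widetilde\theta_N$. We take the smaller one in case of a tie, and set $\check\theta_N=\widetilde\theta_N$ if there is no such zero. The following criterion is valid for every $H$.

\begin{theorem}\label{thm_local}
Consider case (LS) or (WLS), with $H\in(0,1)$ and $T>0$.
\begin{enumerate}
\item If $J(\theta_0)\neq0$, then $\check\theta_N$ is a fixed point of $\Theta_N$ with probability tending to one, and $\theta_N=\check\theta_N$ satisfies (1)--(3) of Theorem \ref{thm_main}.
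\item If $J(\theta_0)=0$, then for every $r>0$, the probability that $\Theta_N$ has a fixed point within distance $r/\sqrt N$ of $\theta_0$ tends to zero.
\end{enumerate}
\end{theorem}

\begin{remark}
In case (LS), if $\psi\leqslant0$ and $\theta_0>0$, then $|C'(\theta_0)|$ is at most the left-hand side of (\ref{horizon}); see (\ref{Cprime}) below. So the hypotheses of \cite{ACM} imply $J(\theta_0)>\E D/2$, and Theorem \ref{thm_local}(1) applies to every model that they treat.
\end{remark}

It remains to describe the exceptional set $\mathcal E=\{\theta\in\R:J(\theta)=0\}$.

\begin{theorem}\label{thm_generic}
Let $H\in(0,1/2)$ and $T>0$.
\begin{enumerate}
\item In case (WLS), and hence in case (LS) if $\sigma$ is constant, $J(0)>0$ and $\mathcal E$ has finitely many points in each bounded interval.
\item In case (LS), assume that $\varphi,\psi\leqslant0$ and $(b(x_0),b'(x_0))\neq(0,0)$. Then $J(\theta)>0$ for all large $\theta$, and $\mathcal E\cap[0,\infty)$ is finite.
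\end{enumerate}
\end{theorem}

The exceptional set in the second assertion can be nonempty.

\begin{proposition}\label{counter}
Consider case (LS), and fix any $T>0$.
\begin{enumerate}
\item Let $H<1/2$. There exist $\theta_0>0$ and functions $b,\sigma$, bounded together with all their derivatives, such that $\inf\sigma>0$, $b',\varphi,\psi\leqslant0$, and the following holds.
\begin{enumerate}
\item For some initial value, $J(\theta_0)<0$. With probability tending to one, $\Theta_N'>1$ on a fixed neighbourhood of $\theta_0$, so that no fixed point there is attracting.
\item For another initial value, $J(\theta_0)=0$. The probability that $\Theta_N$ has no fixed point in $\R$ tends to $1/2$, and
\[
\lim_{\eta\downarrow0}\limsup_{N\to\infty}\Pb\big(\Theta_N\text{ has a fixed point within }\eta N^{-1/4}\text{ of }\theta_0\big)=0.
\]
\end{enumerate}
\item Let $H>1/2$, $b\equiv1$ and $x_0=0$. There is a smooth $\sigma$ satisfying Assumption \ref{ass} for which $J(0)=0$.
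\end{enumerate}
\end{proposition}

Theorem \ref{thm_main} applies to all these models through (EP), and to the last one also through (WLS).

\section{Implementation}\label{sec_impl}

Under (M), the map $\Theta_N$ need not be a contraction, so we use bisection in place of Picard iteration. By Theorem \ref{thm_pathwise}, $\theta_N^*$ lies between $0$ and $\Theta_N(0)$, and $G_N$ is decreasing. After $m$ steps the error is at most $2^{-m}|\Theta_N(0)|$. Each of the three equations needs one primitive per path, evaluated at $X_T^i$. The inverse $\Sigma^{-1}$ is used only in the proofs.

Suppose now that the paths are observed at the times $jT/n$, $0\leqslant j\leqslant n$. Let $\overline\theta_{N,n}$ be the estimator $\overline\theta_N$ computed from their piecewise linear interpolations. It is well defined because Theorem \ref{thm_pathwise} holds for all continuous paths.

\begin{proposition}\label{discrete}
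Assume (M), and that $b'$ and $\sigma'$ are Lipschitz continuous. Let $\gamma\in(0,H)$ and $p\geqslant1$. There are constants $c,n_0$ such that
\[
\big(\E|\overline\theta_{N,n}-\theta_0|^p\big)^{1/p}\leqslant c\,(N^{-1/2}+n^{-\gamma})\quad\text{for all }N\geqslant1,\ n\geqslant n_0.
\]
If $N\to\infty$ and $Nn^{-2\gamma}\to0$, then $\sqrt N(\overline\theta_{N,n}-\theta_0)$ converges in law to $\mathcal N(0,V)$.
\end{proposition}

\section{Concluding remarks and perspectives}\label{sec_concl}

The fixed-point method needs no restriction on $H$, on $T$ or on the signs of the coefficients, once the equation is suitably chosen. For $H\geqslant1/2$, weighted least squares is enough. For $H<1/2$, our result valid at \emph{every} $\theta_0$ concerns the endpoint equation.

Two questions remain open. First, we do not know whether the exceptional set of (WLS) can be nonempty, in particular when $\psi\leqslant0$ and $\theta_0>0$. Proposition \ref{counter} concerns the unweighted equation with non-constant $\sigma$. Second, (\ref{pos_w}) and (\ref{pos_e}) use that the state and the parameter are scalar, and we have no analogue of them in higher dimension.

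\section{Proofs}\label{sec_proofs}

We first prove the two probabilistic propositions, then the statistical results, and finally the results on the exceptional set and on discrete data.

We set $g=(b\sigma)\circ\Sigma^{-1}$ in case (LS), $g=\beta$ in case (WLS), and $\Gamma(y)=\int_0^yg$. Both $g$ and $g'$ have at most linear growth, and in these two cases
\begin{equation}\label{gform}
A=\Gamma(Y_T),\qquad D=\int_0^T(g\beta)(Y_t)dt,\qquad C(\theta)=\int_0^Tg'(Y_t)K_t(\theta)dt.
\end{equation}
Differentiating (\ref{K}) gives
\begin{equation}\label{Cprime}
C'(\theta)=\alpha_H\int_0^T\int_0^tg'(Y_t)\Psi_{s,t}e^{\theta\Psi_{s,t}}(t-s)^{2H-2}dsdt.
\end{equation}

We also use the following \emph{support property}. The law of $B$ has full support among continuous paths starting from $0$, and $B\mapsto X$ is a homeomorphism from this space onto the space of continuous paths starting from $x_0$. Therefore a nonnegative continuous functional of $X$ which is positive at one path has positive expectation.

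\subsection{Proof of Proposition \ref{centering}}

\textbf{Step 1 (integration by parts).} Let $W$ be a continuous centered Gaussian process with $W_0=0$. Let $\zeta$ be centered and jointly Gaussian with $W$, and suppose that $h(s)=\E(W_s\zeta)$ is absolutely continuous. In this step, $Y$ and $\Psi$ are built from (\ref{lamperti}) with $W$ in place of $B$. If $f\in C^1(\R)$ and $f,f'$ have at most linear growth, then
\begin{equation}\label{ibp}
\E(f(Y_t)\zeta)=\E\left(f'(Y_t)\int_0^te^{\theta_0\Psi_{s,t}}h'(s)ds\right).
\end{equation}
Indeed, under the probability with density $\exp(\lambda\zeta-\lambda^2\E\zeta^2/2)$, the process $W$ has the original law of $W+\lambda h$. The derivative at $\lambda=0$ of the solution driven by $W+\lambda h$ solves $\eta_t=\theta_0\int_0^t\beta'(Y_s)\eta_sds+h(t)$. So it equals $\int_0^te^{\theta_0\Psi_{s,t}}h'(s)ds$. The same formula bounds the derivative by $e^{c(1+\|W\|)}$ for $|\lambda|\leqslant1$. We may thus differentiate the expectation at $\lambda=0$, which gives (\ref{ibp}).

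\smallskip\noindent\textbf{Step 2 (case (EP)).} Here $A-\theta_0D=ZB_T$ and $Z=\int_0^T\beta(Y_t)dt$. Apply (\ref{ibp}) with $W=B$, $\zeta=B_T$ and $f=\beta$. Then $h=R(\cdot,T)$ and $h'=\kappa$, so
\[
\E(ZB_T)=\E\int_0^T\kappa(s)\int_s^T\psi(X_t)e^{\theta_0\Psi_{s,t}}dtds=\E C(\theta_0).
\]

\smallskip\noindent\textbf{Step 3 (cases (LS) and (WLS)).} Extend $B$ to $[0,T+1]$. For $\varepsilon\in(0,1)$, let $\xi_t^\varepsilon=(B_{t+\varepsilon}-B_t)/\varepsilon$ and $W_t^\varepsilon=\int_0^t\xi_s^\varepsilon ds$. Extend $k$ to an odd function, and let $k_\varepsilon$ be its convolution with $\varepsilon^{-2}(\varepsilon-|\cdot|)^+$. Then $k_\varepsilon(0)=0$, $k_\varepsilon\to k$ in $L^1(0,T)$, and
\[
k_\varepsilon'(r)=\frac{|r+\varepsilon|^{2H}+|r-\varepsilon|^{2H}-2|r|^{2H}}{2\varepsilon^2}=\E(\xi_s^\varepsilon\xi_{s+r}^\varepsilon).
\]
Let $Y^\varepsilon,\Psi^\varepsilon$ correspond to $W^\varepsilon$. The chain rule and (\ref{ibp}), with $\zeta=\xi_t^\varepsilon$ and $f=g$, give
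\begin{equation}\label{eps}
\E\left(\Gamma(Y_T^\varepsilon)-\theta_0\int_0^T(g\beta)(Y_t^\varepsilon)dt\right)=\E\int_0^Tg'(Y_t^\varepsilon)\int_0^te^{\theta_0\Psi_{s,t}^\varepsilon}k_\varepsilon'(t-s)dsdt.
\end{equation}
After an integration by parts in $s$, the inner integral equals
\[
k_\varepsilon(t)e^{\theta_0\Psi_{0,t}^\varepsilon}-\theta_0\int_0^tk_\varepsilon(t-s)\beta'(Y_s^\varepsilon)e^{\theta_0\Psi_{s,t}^\varepsilon}ds.
\]
We integrate by parts in (\ref{K}) in the same way. The boundary term at $s=t$ is $O((t-s)^{2H})$ and vanishes, so
\begin{equation}\label{K2}
K_t(\theta)=k(t)e^{\theta\Psi_{0,t}}-\theta\int_0^tk(t-s)\beta'(Y_s)e^{\theta\Psi_{s,t}}ds.
\end{equation}
Now $W^\varepsilon\to B$ uniformly, and $\|W^\varepsilon\|\leqslant2\sup_{[0,T+1]}|B|$. So all factors other than $k_\varepsilon$ converge uniformly in $(s,t)$ and are bounded by $\exp(c(1+\sup_{[0,T+1]}|B|))$. Letting $\varepsilon\to0$ in (\ref{eps}) gives $\E(A-\theta_0D)=\E C(\theta_0)$.

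\smallskip\noindent\textbf{Step 4 (non-degeneracy).} A path that moves quickly to a point where $b\neq0$ and stays there has $D>0$. Hence $\E D>0$ by the support property.

Suppose that $\E(G(\theta_0)^2)=0$. Then $G(\theta_0)$ vanishes at every path $x$. For $z\in\R$ and $m>1/T$, consider $x_t^m=x_t+z(1-m(T-t))^+$. By dominated convergence and (\ref{K2}), the values of $D$, $Z$ and $C(\theta_0)$ at $x^m$ converge to their values at $x$, while $x_T^m=x_T+z$. In cases (LS) and (WLS), it follows that a primitive of $b$, or of $b/\sigma^2$, is constant. This contradicts $b\not\equiv0$. In case (EP), it follows that $Z(\Sigma(x_T+z)-\Sigma(x_T))=0$. So $Z$ vanishes at every path, which contradicts $\E D>0$.\qed

\subsection{Proof of Proposition \ref{positivity}}

Identity (\ref{pos_e}) follows by differentiating under the integral. In case (WLS), $g'(Y_t)=\psi(X_t)=\partial_t\Psi_{s,t}$, so (\ref{Cprime}) becomes
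\[
C'(\theta)=\alpha_H\int_0^T\int_s^T\partial_t\big[Q_\theta(\Psi_{s,t})\big](t-s)^{2H-2}dtds.
\]
Integrate by parts in $t$. Since $Q_\theta(\Psi_{s,t})=O((t-s)^2)$, there is no boundary term at $t=s$, and we obtain (\ref{pos_w}).

This proves $C'\geqslant0$ under (M1), under (M3), and under (M2) with constant $\sigma$. In the remaining case of (M2), $g'(Y_t)\Psi_{s,t}=\int_s^t\varphi(X_t)\psi(X_u)du\geqslant0$, and we use (\ref{Cprime}).

For the last assertion, it suffices to find one path with $C'(\theta_0)>0$. In (\ref{pos_w}) and (\ref{pos_e}), take a path ending at a point where $\psi\neq0$. In the remaining case of (M2), take a path that visits such a point and later visits a point where $\varphi\neq0$.\qed

\subsection{Proof of Theorem \ref{thm_pathwise}}

By Proposition \ref{positivity}, $G_N'\leqslant-D_N<0$ on $\R$. So $G_N$ is a decreasing bijection of $\R$ and has a unique zero $\theta_N^*$. For any $\theta$, the mean value theorem gives a point $\vartheta$ such that
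\[
\theta_N^*-\theta=\frac{G_N(\theta)}{|G_N'(\vartheta)|}=\frac{D_N}{|G_N'(\vartheta)|}\,(\Theta_N(\theta)-\theta).
\]
The ratio $D_N/|G_N'(\vartheta)|$ belongs to $(0,1]$. Taking $\theta=\theta_0$ gives (\ref{domination}).\qed

\subsection{Proof of Theorems \ref{thm_main} and \ref{thm_local}}

Call a sequence of events \emph{negligible} if their probabilities are $O(N^{-q})$ for every $q$. If $U$ has moments of all orders, the Marcinkiewicz--Zygmund inequality gives
\begin{equation}\label{MZ}
\E|U_N-\E U|^p\leqslant c_pN^{-p/2}.
\end{equation}
So $\{|U_N-\E U|>\eta\}$ is negligible for every $\eta>0$. We put $L=\sup_{|\theta-\theta_0|\leqslant1}|G''(\theta)|$.

\begin{lemma}\label{lem}
Assume that $J:=J(\theta_0)\neq0$. There exist $\delta\in(0,1]$ and events $\Omega_N$ with negligible complements such that the following holds on $\Omega_N$. On $I=[\theta_0-\delta,\theta_0+\delta]$, we have $|G_N'+J|\leqslant|J|/2$, and $G_N$ has exactly one zero $\tau_N$. This zero satisfies
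\begin{equation}\label{tau}
|\tau_N-\theta_0|\leqslant2|G_N(\theta_0)|/|J|\leqslant\delta/4.
\end{equation}
Moreover, let $\theta_N$ be an estimator which equals $\tau_N$ outside a negligible event, and such that $\E|\theta_N|^p\leqslant c_pN^p$ for all $p,N\geqslant1$. Then $\theta_N$ satisfies (1)--(3) of Theorem \ref{thm_main}.
\end{lemma}

\begin{proof}
Replacing $G$ by $-G$ if necessary, we may assume $J>0$. Let
\[
s(\theta)^2=\operatorname{var}G(\theta),\qquad m(\theta)=-\E G(\theta)/s(\theta),
\]
where the true parameter remains $\theta_0$. By (\ref{envelope}) and Proposition \ref{centering}, these functions are smooth near $\theta_0$, with $s(\theta_0)>0$, $m(\theta_0)=0$ and $m'(\theta_0)=V^{-1/2}$. Choose $\delta$ so small that $\delta(\E L+1)\leqslant J/4$, that $s>0$ on $I$, and that for $\theta\in I$,
\begin{equation}\label{m}
m(\theta)=V^{-1/2}(\theta-\theta_0)(1+\epsilon(\theta))\quad\text{with}\quad|\epsilon(\theta)|\leqslant c|\theta-\theta_0|\leqslant1/2.
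\end{equation}
Define
\[
\Omega_N=\big\{|G_N'(\theta_0)+J|\leqslant J/4,\ \ L_N\leqslant\E L+1,\ \ |G_N(\theta_0)|\leqslant J\delta/8\big\}.
\]
Its complement is negligible. On $\Omega_N$ we have $|G_N'+J|\leqslant J/4+\delta L_N\leqslant J/2$ on $I$. This gives the existence and uniqueness of $\tau_N$, and (\ref{tau}).

The moment bounds in (1) follow from (\ref{tau}) and (\ref{MZ}), with the Cauchy--Schwarz inequality on the negligible event.

For (2), first let $x$ be such that $\theta=\theta_0+x\sqrt{V/N}$ belongs to $I$. Outside a negligible event not depending on $x$, we have $\theta_N\leqslant\theta$ if and only if $G_N(\theta)\leqslant0$. The third moments of $G(\theta)$ are bounded on $I$, and $s$ is bounded below there. The classical Berry--Esseen inequality therefore gives, uniformly in such $x$,
\[
\Pb(\theta_N\leqslant\theta)=\Phi(\sqrt Nm(\theta))+O(N^{-1/2}).
\]
By (\ref{m}),
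\[
|\Phi(\sqrt Nm(\theta))-\Phi(x)|\leqslant|x\epsilon(\theta)|e^{-x^2/8}\leqslant cN^{-1/2}x^2e^{-x^2/8}.
\]
This proves (2) for $|x|\leqslant\delta\sqrt{N/V}$. It extends to all $x$ by monotonicity of distribution functions, since $\Phi(-\delta\sqrt{N/V})$ is exponentially small. Convergence in law and the bound on the fourth moment then give $N\E|\theta_N-\theta_0|^2\to V$.

Finally, $G^2$ and $G'$ are Lipschitz continuous on $I$, with integrable Lipschitz constants by (\ref{envelope}). Since $\theta_N\to\theta_0$ in probability, the law of large numbers gives $\mathcal V_N\to V$ in probability. Slutsky's lemma yields (3).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm_main}.} The inequality $J(\theta_0)\geqslant\E D$ and the comparison of $V$ with $\widehat V$ follow from Proposition \ref{positivity}. The event $\{D_N<1/N\}$ is negligible because $\E D>0$. On $\Omega_N\cap\{D_N\geqslant1/N\}$, uniqueness gives $\overline\theta_N=\tau_N$. Theorem \ref{thm_pathwise} with $\theta=0$ gives $|\overline\theta_N|\leqslant N|G_N(0)|$. So Lemma \ref{lem} applies.\qed

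\medskip\noindent\textbf{Proof of Theorem \ref{thm_local}.} Suppose that $J(\theta_0)\neq0$. By Theorem \ref{thm_main} in case (EP), the event $\{|\widetilde\theta_N-\theta_0|>\delta/4\}$ is negligible. Outside this event and on $\Omega_N$, the zero $\tau_N$ is within $\delta/2$ of $\widetilde\theta_N$, while every other zero is at distance at least $3\delta/4$. Hence $\check\theta_N=\tau_N$. Since $|\check\theta_N|\leqslant1+|\widetilde\theta_N|$, Lemma \ref{lem} applies.

If $J(\theta_0)=0$, then for large $N$,
\[
\sup_{|\theta-\theta_0|\leqslant r/\sqrt N}\sqrt N\,|G_N(\theta)-G_N(\theta_0)|\leqslant r|G_N'(\theta_0)|+\frac{r^2L_N}{\sqrt N},
\]
which tends to zero in probability. As $\sqrt NG_N(\theta_0)$ has a non-degenerate normal limit, the second assertion follows.\qed

\subsection{Proof of Theorem \ref{thm_generic}}

We show that $J$ is real-analytic, and then determine its sign at $0$ in case (WLS) and near $+\infty$ in case (LS). Both assertions follow, because the zeros of a nonzero analytic function on $\R$ have no accumulation point.

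\smallskip\noindent\textbf{Step 1 (analyticity).} We use the following form of Girsanov's theorem for $H<1/2$ \cite[Theorem 2]{NO}. Let $W$ be the Brownian motion in the Volterra representation of $B$. For a continuous adapted process $u$, put
\[
v_s=c_Hs^{H-\frac12}\int_0^s(s-r)^{-\frac12-H}r^{\frac12-H}u_rdr,\qquad M=\int_0^Tv_sdW_s,\qquad\langle M\rangle=\int_0^Tv_s^2ds,
\]
where $c_H$ is a normalizing constant. If $\exp(M-\langle M\rangle/2)$ has mean one, then $B-\int_0^\cdot u_sds$ is an fBm under the probability with this density.

Fix $\theta_1$, let $Y$ solve (\ref{lamperti}) with parameter $\theta_1$, and take $u=\beta(Y)$. Then $|v_s|\leqslant c\|u\|s^{1/2-H}$, so $\langle M\rangle\leqslant c(1+\|B\|^2)$. By Fernique's theorem, $\E_{\theta_1}e^{\eta\langle M\rangle}<\infty$ for some $\eta>0$. For small real $z$, Novikov's criterion allows us to apply the theorem to $zu$. Under the new probability, $Y$ solves (\ref{lamperti}) with parameter $\theta_1+z$. Thus
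\begin{equation}\label{analytic}
J(\theta_1+z)=-\E_{\theta_1}\left(G'(\theta_1+z)\,e^{zM-z^2\langle M\rangle/2}\right).
\end{equation}
The integrand is entire in $z$. For complex $|z|\leqslant r$, it is bounded by
\[
\exp\big(c(1+\|B\|)+r|M|+r^2\langle M\rangle/2\big).
\]
For real $\lambda$, the Cauchy--Schwarz inequality and the exponential supermartingale give $\E_{\theta_1}e^{\lambda M}\leqslant(\E_{\theta_1}e^{2\lambda^2\langle M\rangle})^{1/2}$. By H\"older's inequality, the bound is therefore integrable for small $r$. So the right-hand side of (\ref{analytic}) is holomorphic near $z=0$.

\smallskip\noindent\textbf{Step 2 (positivity of $J(0)$ in case (WLS)).} When the parameter is $0$, we have $Y=B$. Put $\ell(u,t)=k(t-u)-k(t)$ for $0<u<t$. Fubini's theorem in (\ref{Cprime}) gives, in both least squares cases and for every $H$,
\begin{equation}\label{J0}
J(0)=\int_0^T\E[(g\beta)(B_t)]dt-\int_0^T\int_0^t\E[g'(B_t)\beta'(B_u)]\,\ell(u,t)dudt.
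\end{equation}
Here $g=\beta$, and $\ell>0$ because $H<1/2$.

Let $\rho(u,t)=R(u,t)/(ut)^H\in(0,1]$. Since $\partial_tR=-\ell$ and $\partial_uR=k(u)+k(t-u)$,
\[
-(ut)^H\partial_t\rho=\ell+\frac{HR}t,\qquad(ut)^H\partial_u\rho=k(t-u)+k(u)-\frac{HR}u.
\]
Subadditivity of $r\mapsto r^{2H}$ gives $R(u,t)\leqslant u^{2H}$, that is, $HR/u\leqslant k(u)$. Consequently,
\begin{equation}\label{rho}
(ut)^{-H}\ell(u,t)\leqslant\min\{\partial_u\rho(u,t),\,-\partial_t\rho(u,t)\}.
\end{equation}

Expand $\beta(t^Hx)=\sum_{n\geqslant0}a_n(t)h_n(x)$ in the orthonormal Hermite polynomials of the standard Gaussian measure. As $h_n'=\sqrt n\,h_{n-1}$, Mehler's formula gives
\[
\E[\beta(B_t)^2]=\sum_{n\geqslant0}a_n(t)^2,\qquad\E[\beta'(B_t)\beta'(B_u)]=(ut)^{-H}\sum_{n\geqslant1}n\,a_n(t)a_n(u)\rho^{n-1}.
\]
We use $2|a_n(t)a_n(u)|\leqslant a_n(t)^2+a_n(u)^2$, with the first bound of (\ref{rho}) for the first square and the second bound for the other. The $n$-th term of the double integral in (\ref{J0}) is then bounded in absolute value by
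\begin{multline*}
\frac12\int_0^Ta_n(t)^2\int_0^t\partial_u(\rho^n)dudt+\frac12\int_0^Ta_n(u)^2\int_u^T\big(-\partial_t(\rho^n)\big)dtdu\\
\leqslant\int_0^Ta_n(u)^2\Big(1-\frac12\rho(u,T)^n\Big)du.
\end{multline*}
These bounds are summable, and therefore
\[
J(0)\geqslant\int_0^Ta_0(u)^2du+\frac12\sum_{n\geqslant1}\int_0^Ta_n(u)^2\rho(u,T)^ndu.
\]
The right-hand side is positive, since $\sum_n\int_0^Ta_n^2=\E_0D>0$.

\smallskip\noindent\textbf{Step 3 (large $\theta$ in case (LS)).} Now $\beta$ and $g$ are nonincreasing and have the same sign at each point. Since $\alpha_H<0$ and $g'\leqslant0$,
\begin{equation}\label{concave}
G''(\theta)=-\alpha_H\int_0^T\int_0^tg'(Y_t)\Psi_{s,t}^2e^{\theta\Psi_{s,t}}(t-s)^{2H-2}dsdt\leqslant0.
\end{equation}
Hence $G(0)\leqslant G(\theta)-\theta G'(\theta)$. Taking expectations and using Proposition \ref{centering},
\begin{equation}\label{lower}
\theta J(\theta)\geqslant\E_\theta\Gamma(Y_T)+\int_0^Tk(t)\,\E_\theta|g'(Y_t)|dt.
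\end{equation}

Fix a path $B$ and $t>0$, and let $Y$ be the solution with parameter $\theta>0$. Let $y$ satisfy $\beta(y)\geqslant0$, and suppose that $Y_t<y$. Let $\tau$ be the last time before $t$ at which $Y\geqslant y$, with $\tau=0$ if there is none. Then $Y_\tau=y$, or else $\tau=0$ and $Y_\tau=0$. By monotonicity of $\beta$,
\[
y>Y_t\geqslant Y_\tau+\theta\beta(y)(t-\tau)+B_t-B_\tau.
\]
So in all cases $Y_t\geqslant\min(y,0)-2\|B\|$. If $\beta(y)>0$, the display also gives $t-\tau\leqslant(|y|+2\|B\|)/(\theta\beta(y))$. For large $\theta$ we then have $\tau>0$ and $Y_t\geqslant y-|B_t-B_\tau|$. Thus $\liminf_{\theta\to\infty}Y_t\geqslant y$. Symmetrically, $\beta(y)\leqslant0$ implies $Y_t\leqslant\max(y,0)+2\|B\|$, and $\beta(y)<0$ implies $\limsup_{\theta\to\infty}Y_t\leqslant y$.

Replacing $Y$ by $-Y$ if necessary, assume that $\beta(0)\geqslant0$, so that $Y_t\geqslant-2\|B\|$. If $\beta$ has no zero, then $\Gamma$ is increasing and $Y_T\to+\infty$. If $\beta$ has a zero, then $|Y_t|\leqslant c+2\|B\|$ uniformly in $\theta$. In that case, every limit point of $Y_t$ as $\theta\to\infty$ is a zero of $\beta$, hence a maximizer of the concave function $\Gamma$. In both cases,
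\[
\Gamma(Y_T)\geqslant-c(1+\|B\|^2)\quad\text{uniformly in }\theta>0,\qquad\Gamma(Y_T)\longrightarrow\sup\Gamma\in[0,\infty].
\]
Fatou's lemma gives $\liminf_{\theta\to\infty}\E_\theta\Gamma(Y_T)\geqslant\sup\Gamma$.

If $b(x_0)\neq0$, then $\sup\Gamma>0$. If $b(x_0)=0$ and $b'(x_0)\neq0$, then $0$ is the only zero of $\beta$, so $Y_t\to0$ for every $t>0$. By Fatou's lemma, the lower limit of the last term of (\ref{lower}) is then at least
\[
\tfrac12|g'(0)|T^{2H}=\tfrac12\sigma(x_0)^2|b'(x_0)|T^{2H}>0.
\]
In both cases, $\liminf_{\theta\to\infty}\theta J(\theta)>0$.\qed

\subsection{Proof of Proposition \ref{counter}}

Given a smooth bounded function $\chi$, put $S(y)=\int_0^ye^{-\chi}$ and define $\sigma$ by $\sigma\circ S=e^{-\chi}$. If $x_0=S(y_0)$, then $\Sigma=S^{-1}-y_0$.

\smallskip\noindent(1) Let $\lambda>0$. Since $\int_0^1\tanh'/\tanh=\infty$, there is a smooth odd function $\chi$, equal to $0$ near $0$ and to $\lambda$ on $[1,\infty)$, such that $|\chi'\tanh|\leqslant\tanh'$. Define $b$ by $b\circ S=-\tanh$. Then $b,\sigma$ and all their derivatives are bounded, $b'\leqslant0$, and
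\[
\beta(y)=-(e^\chi\tanh)(y+y_0),\qquad g(y)=-(e^{-\chi}\tanh)(y+y_0).
\]
Both functions are nonincreasing, so $\varphi,\psi\leqslant0$.

First take $y_0=0$. We have $g\beta\leqslant1$, and $g'(y)\beta'(y')\geqslant0$ for all $y,y'$. For $y<-1$ and $y'>1$, this product equals $e^{2\lambda}\tanh'(y)\tanh'(y')$. By (\ref{J0}), $J(0)\leqslant T-ce^{2\lambda}$, where $c>0$ does not depend on $\lambda$. Fix $\lambda$ such that $J(0)<0$. By continuity, fix $\theta_0>0$ such that $J(\theta_0)<0$. Since $\Theta_N'=1+G_N'/D_N$, assertion (a) follows from Lemma \ref{lem}.

Now keep $b,\sigma,\theta_0$ fixed and vary $y_0$. The functions $\beta,g,\beta',g'$ are bounded uniformly in $y_0$, so $J(\theta_0)$ is continuous in $y_0$ by dominated convergence. As $y_0\to\infty$, the process $Y+y_0$ tends to $+\infty$ uniformly on $[0,T]$. So $D\to T$ and $C'(\theta_0)\to0$, boundedly, and $J(\theta_0)\to T$. Hence $J(\theta_0)=0$ for some $y_0$, which we fix.

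By (\ref{concave}) and the support property, $G_N$ is concave and $a:=-\E G''(\theta_0)>0$. Let $\zeta_N=\sqrt NG_N(\theta_0)$, which has a non-degenerate centered normal limit. Since $G_N'(\theta_0)=O_\Pb(N^{-1/2})$, Taylor's formula and (\ref{envelope}) give, uniformly for $h$ in compact sets,
\begin{equation}\label{quadratic}
F_N(h):=\sqrt NG_N(\theta_0+hN^{-1/4})=\zeta_N-\frac a2h^2+o_\Pb(1).
\end{equation}
Fix $\eta\in(0,1)$. The following two statements hold up to events whose probabilities tend to zero.
\begin{itemize}
\item If $\eta<\zeta_N<1/\eta$, then $F_N(0)>0>F_N(2/\sqrt{a\eta})$, so $F_N$ has a zero.
\item If $\zeta_N<-\eta$, then $F_N<0$ on $[-1,1]$ and $F_N(\pm1)<F_N(0)$. By concavity, $F_N<0$ on $\R$.
\end{itemize}
Letting $N\to\infty$ and then $\eta\to0$, we see that the probability of having no fixed point tends to $1/2$. Also, by (\ref{quadratic}), the probability that $F_N$ vanishes in $[-\eta,\eta]$ is at most $\Pb(|\zeta_N|\leqslant a\eta^2)+o(1)$. This proves (b).

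\smallskip\noindent(2) Take $\chi=\lambda\tanh$, $b\equiv1$ and $y_0=0$. Then $\beta=e^\chi$ and $g=e^{-\chi}$. Now $\ell<0$, and (\ref{J0}) reads
\[
J(0)=T-\lambda^2\int_0^T\int_0^t\E\left[e^{\lambda(\tanh B_u-\tanh B_t)}\tanh'(B_t)\tanh'(B_u)\right]|\ell(u,t)|dudt.
\]
This is continuous in $\lambda\geqslant0$ and equals $T$ at $\lambda=0$. Restricting the expectation to $\{B_u>B_t\}$ shows that it is at most $T-c\lambda^2$. So it vanishes for some $\lambda>0$.\qed

\subsection{Proof of Proposition \ref{discrete}}

A superscript $(n)$ refers to the interpolated path $X^{(n)}$. We have $\|X^{(n)}\|\leqslant\|X\|$, so (\ref{envelope}) holds uniformly in $n$. The functions $\varphi$ and $\psi$ are Lipschitz continuous on $[-r,r]$ with constant at most $c(1+r)$. Using (\ref{K2}) in the least squares cases, we get
\[
U^{(n)}:=|D^{(n)}-D|+\sup_{|\theta-\theta_0|\leqslant1}|G^{(n)}(\theta)-G(\theta)|\leqslant e^{c(1+\|X\|)}\|X^{(n)}-X\|.
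\]
By (\ref{lamperti}), the $\gamma$-H\"older norm of $X$ has moments of all orders. Hence $U^{(n)}$ is $O(n^{-\gamma})$ in every $L^p$.

Choose $n_0$ such that $\E D^{(n)}\geqslant\frac34\E D$ for $n\geqslant n_0$. By (\ref{MZ}), the events
\[
\mathcal B_{N,n}=\{D_N^{(n)}<\max(\E D/2,1/N)\}
\]
are negligible, uniformly in $n\geqslant n_0$. Theorem \ref{thm_pathwise}, applied to the interpolated paths, gives
\[
|\overline\theta_{N,n}-\theta_0|\leqslant\frac{2|G_N^{(n)}(\theta_0)|}{\E D}+\big(|\theta_0|+N|G_N^{(n)}(\theta_0)|\big)\mathbf 1_{\mathcal B_{N,n}}.
\]
Since $|G_N^{(n)}(\theta_0)|\leqslant|G_N(\theta_0)|+U_N^{(n)}$, the risk bound follows.

Let $N,n\to\infty$. With probability tending to one, $\overline\theta_{N,n}$ is a zero of $G_N^{(n)}$ within distance $1$ of $\theta_0$, and $\overline\theta_N$ is the zero of $G_N$. As $G_N'\leqslant-D_N$, on this event
\[
|\overline\theta_{N,n}-\overline\theta_N|\leqslant\frac{|G_N(\overline\theta_{N,n})|}{D_N}\leqslant\frac{U_N^{(n)}}{D_N}=O_\Pb(n^{-\gamma}).
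\]
The central limit theorem now follows from Theorem \ref{thm_main}.\qed

\end{document}
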